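# Sharp error bounds for expectation propagation in finite-state dynamic Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the error of expectation propagation in a finite-state dynamic Bayesian network of length $T$ in terms of the uniform distance $\epsilon$ between the exact log messages and the span of the sufficient statistics. The evidence is arbitrary and no mixing is assumed. At a global minimum of the Bethe free energy, every belief is within $\sqrt{3T}\,\epsilon$ of the exact one in total variation, and the error in the log likelihood is at most the product of a forward and a backward approximation error. At any fixed point where the approximate and exact beliefs are bounded away from zero, the error is at most $e^{O(\sqrt T)}\epsilon$. Both rates are attained if the approximating family may vary with time. In particular, a six-state model with $\epsilon=e^{-\Omega(\sqrt T)}$ has a local minimum with constant error. A single forward-backward sweep can amplify $\epsilon$ by $e^{\Omega(T)}$. Finally, given suitable reference beliefs for $d$-dimensional families, a deterministic algorithm reaches error $O(d^2T^2\epsilon)$ by solving $O(dT^2)$ convex moment-matching problems.

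## 1 INTRODUCTION

The error of a projection method for approximate inference has two sources. The approximating family may be unable to represent the exact solution, and the algorithm may fail to find a good representation that does exist. Only the first can be removed by a better choice of family. In the theory of finite elements, Céa's lemma (Céa, 1964) bounds the second by the first. Here we ask for such a bound for expectation propagation (Minka, 2001).

Heskes and Zoeter (2002) formulated expectation propagation for dynamic Bayesian networks and gave a double-loop algorithm that descends a Bethe free energy. In their simulations, minima of this free energy were almost always more accurate than a single forward pass. Their analysis concerns convergence, however, and leaves open how close a minimum is to the posterior.

Earlier guarantees are of a different kind. Boyen and Koller (1998), Chagneux et al. (2024) and Del Moral and Gerber (2026) use forgetting to show that local errors do not accumulate. Ihler et al. (2005) propagate given message errors in essentially the norm that we use. In these works the local errors are those that the approximation itself commits, and they remain to be bounded. Dehaene and Barthelmé (2015, 2018) bound the error of Gaussian expectation propagation for a static parameter, with strongly log-concave factors or in the large-data limit.

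In Section 2 we define the distance $\epsilon$ between the *exact* messages and the family. For finite state spaces and time-dependent families, we then find the following worst-case ratios between the error of the beliefs and $\epsilon$.

| Output | Amplification of $\epsilon$ |
|---|---|
| One forward-backward sweep | $e^{\Omega(T)}$ |
| Fixed point or local minimum, with approximate and exact beliefs bounded away from zero | $e^{\Theta(\sqrt T)}$ |
| Global minimum | $\Theta(\sqrt T)$ |

Section 3 treats the global minimum, including a version for continuous states under integrability conditions. Section 4 treats fixed points and local minima. In Section 5 we obtain polynomial amplification without nonconvex optimization. Section 6 discusses the consequences and limits of these results.

## 2 EXPECTATION PROPAGATION AND MESSAGE ERRORS

### 2.1 DYNAMIC BAYESIAN NETWORKS

With the evidence absorbed into nonnegative potentials, the posterior is
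$$P(x_{0:T})=\frac1Z\prod_{t=1}^T\psi_t(x_{t-1},x_t),$$
where $Z$ is the likelihood. State spaces are finite, except in Section 3.3, and no $\psi_t$ has a zero row or column. The exact log messages are given by $a_0=b_T=0$ and
$$e^{a_t}=\sum_{x_{t-1}}e^{a_{t-1}}\psi_t,\qquad e^{b_{t-1}}=\sum_{x_t}\psi_te^{b_t}.$$
The exact one-slice and two-slice beliefs are $\pi_t=e^{a_t+b_t}/Z$ and $P_t=e^{a_{t-1}}\psi_te^{b_t}/Z$.

### 2.2 THE FREE ENERGY

For $1\le t<T$, let $V_t$ be a linear space of functions of $x_t$ that contains the constants. The approximating family consists of the distributions proportional to $e^g$ with $g\in V_t$. The *collapse* of a distribution $u$ is the distribution $q$ of largest entropy $H$ with the same expectations on $V_t$. It minimizes $\mathrm{KL}(u|\cdot)$ over the closure of the family, and $\mathrm{KL}(u|q)=H(q)-H(u)$.

Let $p=(p_1,\dots,p_T)$ be two-slice beliefs, with $p_t$ supported where $\psi_t>0$. Write $u_t$ and $v_t$ for the marginals of $x_t$ under $p_t$ and $p_{t+1}$. We call $p$ *feasible* if $u_t$ and $v_t$ have the same collapse $q_t$ for $1\le t<T$. The Bethe free energy and its excess over the exact value are
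$$F(p)=\sum_{t=1}^T\Big\langle\log\frac{p_t}{\psi_t}\Big\rangle_{p_t}+\sum_{t=1}^{T-1}H(q_t),\qquad \Delta(p)=F(p)+\log Z .$$

A *fixed point* of expectation propagation is a feasible $p$ of the form
$$p_t\propto e^{\alpha_{t-1}}\psi_te^{\beta_t},\qquad q_t\propto e^{\alpha_t+\beta_t},\tag{1}$$
with $\alpha_t,\beta_t\in V_t$ and $\alpha_0=\beta_T=0$. These are the Lagrange conditions for $F$. Hence a local minimum with $p_t>0$ wherever $\psi_t>0$ is a fixed point (Heskes and Zoeter, 2002).

### 2.3 MESSAGE ERRORS

With $\operatorname{osc}g=\max g-\min g$, define for $1\le t<T$
$$\epsilon^a_t=\min_{g\in V_t}\operatorname{osc}(a_t-g),\qquad \epsilon^b_t=\min_{g\in V_t}\operatorname{osc}(b_t-g).$$
Let $\epsilon$ be the largest of these numbers, and put
$$A^2=\sum_t(\epsilon^a_t)^2,\qquad B^2=\sum_t(\epsilon^b_t)^2,\qquad E^2=A^2+B^2\le 2T\epsilon^2 .$$
These quantities depend only on the model, the evidence and the families.

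We use three standard inequalities. The first is $|\langle g\rangle_{u-v}|\le \mathrm{TV}(u,v)\operatorname{osc}g$, where TV is total variation distance. The second is Pinsker's, $\mathrm{TV}^2\le\mathrm{KL}/2$. The third is Hoeffding's lemma: if $v\propto ue^g$, then
$$\mathrm{KL}(u|v)=\log\langle e^g\rangle_u-\langle g\rangle_u\le\tfrac18(\operatorname{osc}g)^2,\quad\text{so}\quad \mathrm{TV}(u,v)\le\tfrac14\operatorname{osc}g.\tag{2}$$

### 2.4 EXAMPLE: A SINGLE SWEEP

All our examples are *static*: $x_0$ and $x_T$ have one state, and the intermediate potentials are diagonal. Thus $x_1=\dots=x_{T-1}$, and each $\psi_t$ and $p_t$ is a function of this one variable.

Take three states and $V_t=\operatorname{span}\{1,f_t\}$, with $f_t=(0,1,2)$ for odd $t$ and $f_t=(0,2,1)$ for even $t$. With $g_t=-f_t\log4$, let
$$\psi_1=e^{g_1+hf_1},\qquad\psi_t=e^{g_t-g_{t-1}}\ \ (1<t<T),\qquad\psi_T=e^{-g_{T-1}}.$$
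Then $a_t=g_t+hf_1$ and $b_t=-g_t$, so $\epsilon\le2h$ and $\pi_t\propto e^{hf_1}$.

The forward pass, with $\beta=0$, produces $\alpha_t=g_t+\theta_tf_t$ with $\theta_1=h$. Fix $T$ and let $h\to0$. To first order, each collapse regresses $(0,2,1)$ on $(0,1,2)$ with weights $16:4:1$. The slope is $13/11$, so $\theta_t=(13/11)^{t-1}h+O(h^2)$. The backward pass then returns $q_{T-1}\propto\exp(\theta_{T-1}f_{T-1})$, whose error is $e^{\Omega(T)}\epsilon$. The same mechanism makes fitted value iteration diverge (Tsitsiklis and Van Roy, 1996).

## 3 THE GLOBAL MINIMUM

### 3.1 DECOMPOSING THE FREE ENERGY

Define $D_t=\mathrm{KL}(p_t|P_t)$, $U_t=\mathrm{KL}(u_t|q_t)$ and $W_t=\mathrm{KL}(v_t|q_t)$. We also need the conditional divergences
$$J^-_t=D_t-\mathrm{KL}(u_t|\pi_t),\qquad J^+_t=D_t-\mathrm{KL}(v_{t-1}|\pi_{t-1}).$$
They compare $p_t$ with $P_t$ given $x_t$ and given $x_{t-1}$, respectively. All five quantities are nonnegative.

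**Lemma 1.** *For every feasible $p$ and every "root" $k\in\{1,\dots,T\}$,*
$$\Delta(p)=D_k+\sum_{t=1}^{k-1}\big[J^-_t+U_t+\langle a_t\rangle_{v_t-u_t}\big]+\sum_{t=k}^{T-1}\big[J^+_{t+1}+W_t+\langle b_t\rangle_{u_t-v_t}\big].\tag{3}$$

*Proof.* Since $P_t(x_{t-1}|x_t)=e^{a_{t-1}}\psi_te^{-a_t}$,
$$\langle\log(p_t/\psi_t)\rangle_{p_t}+H(q_t)=J^-_t+U_t+\langle a_{t-1}\rangle_{v_{t-1}}-\langle a_t\rangle_{u_t}.\tag{4}$$
Use this for $t<k$. For $t>k$ use its mirror image,
$$\langle\log(p_t/\psi_t)\rangle_{p_t}+H(q_{t-1})=J^+_t+W_{t-1}+\langle b_t\rangle_{u_t}-\langle b_{t-1}\rangle_{v_{t-1}}.$$
The remaining term of $F$ equals $D_k+\langle a_{k-1}\rangle_{v_{k-1}}+\langle b_k\rangle_{u_k}-\log Z$. Summation gives (3). ∎

Grouping entropies in this way is familiar from bounds on free energies (Heskes et al., 2005; Globerson and Jaakkola, 2007). Testing relaxed constraints against the exact solution is familiar from approximate linear programming (de Farias and Van Roy, 2003). Our bounds come from using several roots at once.

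### 3.2 BOUNDS FOR THE LIKELIHOOD AND THE BELIEFS

**Theorem 1.** *For every finite-state model and all families $V_t$,*
$$-\tfrac12AB\ \le\ \min_pF(p)+\log Z\ \le\ AB .\tag{5}$$
*Every feasible $p$ satisfies, at every slice,*
$$\mathrm{KL}(p_t|P_t)\le2\Delta(p)+2E^2,\qquad \mathrm{KL}(q_t|\pi_t)\le2\Delta(p)+2E^2.\tag{6}$$
*At a global minimum these divergences are therefore at most $3E^2$, and the total variation errors are at most $\sqrt{3T}\,\epsilon$.*

The constants do not depend on the number of states, the dimension of the family or the potentials. By (5), accurate messages in one direction compensate for poor ones in the other.

*Proof.* Put $\bar U=(\frac12\sum_tU_t)^{1/2}$, $\bar W=(\frac12\sum_tW_t)^{1/2}$ and $s=\bar U+\bar W$. By Pinsker's inequality and the triangle inequality, $\sum_t\mathrm{TV}(u_t,v_t)^2\le s^2$. Since $u_t-v_t$ annihilates $V_t$, we have $|\langle a_t\rangle_{u_t-v_t}|\le\epsilon^a_t\,\mathrm{TV}(u_t,v_t)$, and likewise for $b_t$. With Cauchy–Schwarz, the roots $T$, $1$ and $k$ give
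$$\Delta\ge2\bar U^2-As,\qquad\Delta\ge2\bar W^2-Bs,\qquad\Delta\ge D_k-Es.\tag{7}$$

Weighting the first two inequalities by $B$ and $A$,
$$(A+B)\Delta\ge2B(\bar U^2-A\bar U)+2A(\bar W^2-B\bar W)\ge-\tfrac12AB(A+B).$$
This proves the lower bound in (5). If $A=B=0$, it is immediate from (7).

For the upper bound, set $p_T=P_T$. For $t=T-1,\dots,1$, let $q_t$ be the collapse of $v_t$ and set
$$p_t=q_t(x_t)\,P_t(x_{t-1}|x_t).\tag{8}$$
This $p$ is feasible and has $D_T=J^-_t=U_t=0$. Root $T$ gives $\Delta\le A\bar W$. The second inequality of (7) then gives $\bar W\le(A+B)/2$, so $\Delta\le A(A+B)/2$. The time-reversed construction achieves $B(A+B)/2$. The smaller of the two is at most $AB$.

For (6), add the first two inequalities of (7). This yields $2\Delta\ge s^2-\sqrt2Es\ge s^2/2-E^2$, that is,
$$s^2\le4\Delta+2E^2.\tag{9}$$
Hence $D_k\le\Delta+E^2+s^2/4\le2\Delta+\frac32E^2$. Finally,
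$$\mathrm{KL}(q_t|\pi_t)=\mathrm{KL}(u_t|\pi_t)-U_t+\langle a_t+b_t\rangle_{u_t-q_t}\le D_t-U_t+E\sqrt{U_t}\le D_t+\tfrac14E^2.\qquad∎$$

### 3.3 ERRORS WEIGHTED BY THE POSTERIOR

For Gaussian or conditional Gaussian families, $\epsilon$ is often infinite. It suffices, however, to approximate the messages where the posterior has its mass.

In this subsection states may be continuous. We restrict the feasible set to those $p$ for which the collapses exist in the family and the terms of Lemma 1 converge absolutely. That is, the log potentials, the log densities, the exact log messages and the elements of $V_t$ must be integrable under the beliefs concerned. We assume that $P=(P_1,\dots,P_T)$ belongs to this set. Lemma 1 then holds with the same proof.

Choose any $\alpha_t,\beta_t\in V_t$ and define
$$r_t=|a_t-\alpha_t|+|b_t-\beta_t|,\qquad\phi_t=\min(r_t^2,r_t),\qquad\mathcal R=\frac1T\sum_{t=1}^{T-1}\log\big\langle e^{8T\phi_t}\big\rangle_{\pi_t}.$$

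**Theorem 2.** *Under these integrability conditions, $|\inf F+\log Z|\le\mathcal R/4$. Every feasible $p$ with $F(p)\le F(P)$, and so every global minimum, satisfies $\max_t\mathrm{KL}(p_t|P_t)\le\frac52\mathcal R$.*

For example, suppose that $\langle e^{r_t/\sigma}\rangle_{\pi_t}\le2$ with $\sigma\le1/(16T)$. Then $e^{8T\phi_t}-1\le8Tr_t^2e^{r_t/2\sigma}$ gives $\mathcal R\le35T\sigma^2$. For posteriors with Gaussian tails, this allows residuals of quadratic growth.

*Proof.* Assume $\mathcal R<\infty$ and let $D=D_k$ be the largest $D_t$. Adding (3) for the roots $1$, $k$ and $T$,
$$3\Delta\ge D+\sum_t\Big[U_t+W_t-2\int|u_t-v_t|\,r_t\Big].$$
The sum $U_t+W_t$ can only decrease if $q_t$ is replaced by $(u_t+v_t)/2$. From $(1+z)\log(1+z)+(1-z)\log(1-z)\ge z^2$ we then get $U_t+W_t\ge\frac12\int(u_t-v_t)^2/(u_t+v_t)$. Pointwise,
$$2|u_t-v_t|\,r_t\le\frac{(u_t-v_t)^2}{2(u_t+v_t)}+2(u_t+v_t)\phi_t .$$
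Hence $3\Delta\ge D-2\sum_t\langle\phi_t\rangle_{u_t+v_t}$.

The Gibbs variational inequality gives $8T\langle\phi_t\rangle_{u_t}\le D+\log\langle e^{8T\phi_t}\rangle_{\pi_t}$, and the same for $v_t$. We conclude that $0\le D\le6\Delta+\mathcal R$ for every feasible $p$.

It remains to show that $\Delta(P)\le\mathcal R/4$. At $p=P$, (3) reads $\Delta=\sum_tU_t$. With $w=a_t+b_t-\alpha_t-\beta_t$ and expectations under $\pi_t$,
$$U_t\le\langle w\rangle+\log\langle e^{-w}\rangle\le\log\big(\langle e^w\rangle\langle e^{-w}\rangle\big)\le2\log\langle\cosh w\rangle\le2\log\langle e^{\phi_t}\rangle\le\frac1{4T}\log\langle e^{8T\phi_t}\rangle.\qquad∎$$

### 3.4 EXAMPLE: THE FACTOR $\sqrt T$ IS NEEDED

Take a static model with three states. Let $f,f'$ be orthonormal and of mean zero under the uniform distribution. Put $\psi_T=e^{hf}$, let the other potentials be $1$, and choose
$$V_t=\operatorname{span}\{1,\ f\cos\theta+(-1)^tf'\sin\theta\},\qquad\theta=T^{-1/2}.$$
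Then $A=0$ and $\epsilon=O(h/\sqrt T)$. By (3) with root $T$, the unique global minimum is (8), so $q_t$ is the collapse of $q_{t+1}$.

To first order in $h$, these collapses are orthogonal projections. The centered log density of $q_1$ thus has norm $h\cos\theta\cos^{T-2}2\theta+O(h^2)$, whereas that of $\pi_1$ has norm $h$. The product of cosines tends to $e^{-2}$. For large $T$ and sufficiently small $h$, the error is therefore $\Omega(\sqrt T\,\epsilon)$.

## 4 FIXED POINTS AND LOCAL MINIMA

### 4.1 AN UPPER BOUND

Call a fixed point *$K$-regular*, with $K\ge1$, if for all $1\le t<T$
$$\mathrm{KL}(q_t|\pi_t)\le K\qquad\text{and}\qquad\operatorname{osc}g\le K\operatorname{sd}_{q_t}g\quad\text{for all }g\in V_t,$$
where sd denotes standard deviation. If all probabilities in $q_t$ and $\pi_t$ are at least $\kappa$, this holds with $K=\sqrt{2/\kappa}$.

**Theorem 3.** *Every $K$-regular fixed point satisfies $\max_t\mathrm{TV}(q_t,\pi_t)\le e^{C\sqrt T}\epsilon$, where $C$ depends only on $K$.*

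The idea is that a small forward error grows by a factor of at most about $1+C\sqrt{W_t}$ per slice, while Lemma 1 keeps $\sum_tW_t$ bounded.

*Proof.* Constants depend only on $K$. Write $e_t=\alpha_t-a_t=g_t-r_t$, with $g_t\in V_t$ and $\operatorname{osc}r_t\le\epsilon$. Put $\eta_t=\operatorname{sd}_{q_t}g_t+\epsilon$ and $\tau_t=\mathrm{TV}(v_t,q_t)$. At the boundary, set $e_0=g_0=\tau_0=0$ and $\eta_0=\epsilon$. Then $\operatorname{osc}e_t\le K\eta_t$. Let $\eta=c/\sqrt T$ for a small constant $c$.

*One slice.* Suppose that $\eta_{t-1}\le\eta$. Define
$$m(x_t)=\log\langle e^{e_{t-1}}\rangle_{P_t(\cdot|x_t)}=-\log\langle e^{-e_{t-1}}\rangle_{p_t(\cdot|x_t)},\qquad w=m+r_t .$$
By (1), $u_t\propto q_te^{w-g_t}$. Also $\operatorname{osc}w\le C\eta_{t-1}$.

We first bound $o=\operatorname{osc}g_t$, assuming $o>0$. Let $q^\lambda\propto q_te^{-\lambda g_t}$, so that $q^\lambda\ge e^{-\lambda o}q_t$. Regularity, moment matching and (2) give
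$$\frac{o(1-e^{-o})}{K^2}\le\int_0^1\operatorname{Var}_{q^\lambda}g_t\,d\lambda=\langle g_t\rangle_{q_t-q^1}=\langle g_t\rangle_{u_t-q^1}\le\frac o4\operatorname{osc}w .$$
For small $c$ this implies $o\le C\eta_{t-1}$.

Now consider the distributions proportional to $q_te^{\lambda(w-g_t)}$, $0\le\lambda\le1$. They agree up to factors $e^{C\eta}$. The mean of $g_t$ is the same at both ends, so by Rolle's theorem $\operatorname{Var}g_t=\operatorname{Cov}(g_t,w)$ at some $\lambda$. Hence $\operatorname{sd}_{q_t}g_t\le e^{C\eta}\operatorname{sd}_{u_t}w$.

By (2), $m$ is within $C\eta_{t-1}^2$ of the conditional mean of $e_{t-1}$ under $p_t$. Taking a conditional mean does not increase variance, so
$$\operatorname{sd}_{u_t}w\le\operatorname{sd}_{v_{t-1}}g_{t-1}+C\eta_{t-1}^2+\epsilon .$$
For $t>1$, regularity gives $\operatorname{Var}_{v_{t-1}}g_{t-1}\le(1+K^2\tau_{t-1})\operatorname{Var}_{q_{t-1}}g_{t-1}$. Altogether,
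$$\eta_t\le e^{C(\eta+\tau_{t-1})}(\eta_{t-1}+2\epsilon),\qquad J^-_t+U_t\le C\eta^2,\tag{10}$$
where the second inequality follows from (2).

*The sum of the $\tau_t$.* Suppose that $T\epsilon\le1$ and $\eta_t\le\eta$ for all $t\le n$, where $1\le n<T$. Equating (3) for the roots $1$ and $n+1$,
$$J^+_{n+1}+\sum_{t\le n}W_t\le D_{n+1}+\sum_{t\le n}(J^-_t+U_t+2\epsilon).$$
Moreover,
$$D_{n+1}-J^+_{n+1}=\mathrm{KL}(v_n|\pi_n)=W_n+\mathrm{KL}(q_n|\pi_n)+\langle a_n+b_n\rangle_{q_n-v_n}\le W_n+K+2\epsilon.$$
Thus $\sum_{t<n}W_t\le C$. By Pinsker's inequality and Cauchy–Schwarz, $\sum_{t\le n}\tau_t\le1+C\sqrt T$.

*Induction.* As long as these hypotheses hold, iterating (10) gives $\eta_{n+1}\le e^{C_1\sqrt T}\epsilon$ for a sufficiently large constant $C_1$. If $e^{C_1\sqrt T}\epsilon\le\eta$, the hypotheses therefore persist along the chain, and $\operatorname{osc}(\alpha_t-a_t)\le Ke^{C_1\sqrt T}\epsilon$ for all $t$. Time reversal gives the same bound for $\beta_t-b_t$, and (2) finishes the proof. If instead $e^{C_1\sqrt T}\epsilon>\eta$, the claim follows from $\mathrm{TV}\le1$. ∎

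### 4.2 A MATCHING LOWER BOUND

**Theorem 4.** *There are constants $c,\kappa>0$ such that for every large $T$ there is a static six-state model, with time-dependent two-parameter families, that has the following properties.*

1. *The message error is $\epsilon\le e^{-c\sqrt T}$.*
2. *The free energy has a local minimum, which is also a fixed point, with $\max_t\mathrm{TV}(q_t,\pi_t)\ge1/10$.*
3. *All probabilities in its beliefs $q_t$, and in $\pi_t$, are at least $\kappa$.*

By Theorem 1, the global minimum of the same model has error $e^{-\Omega(\sqrt T)}$.

The construction moves the family slowly around a loop. Going around once in $N$ collapses loses only $O(1/N)$ entropy, yet can double a perturbation. We can therefore afford $M$ doublings in $O(M^2)$ slices.

### 4.3 SLOWLY MOVING FAMILIES

The states are $(k,z)\in\{1,2,3\}\times\{\pm1\}$. A *frame* is a pair of functions $(\gamma,f)$ such that $e^\gamma$ is a nonuniform distribution under which $f$ has mean zero, has variance one, and is uncorrelated with $\gamma$. In this subsection, unlabelled expectations are under $e^\gamma$.

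A path of frames, with parameter $\tau$, is *admissible* if $\dot\gamma$ is uncorrelated with both $\gamma$ and $f$. The first condition says that the entropy $H^*$ of $e^\gamma$ is constant. Put $\tilde\gamma=\gamma+H^*$, $g_\tau=(\tilde\gamma,f)$ and $V(\tau)=\operatorname{span}\{1,\gamma,f\}$. For small $\mu\in\mathbb R^2$, let $q(\tau,\mu)$ be the member of this family under which $g_\tau$ has mean $\mu$. We will see that repeated collapses approximate the flow
$$\dot\mu=\langle\dot g_\tau\rangle_{q(\tau,\mu)}.\tag{11}$$

This flow preserves entropy. Indeed, $H(q(\tau,\mu))=\min_\theta\{\log\sum e^{\theta\cdot g_\tau}-\theta\cdot\mu\}$ has $\tau$-derivative $\theta\cdot\langle\dot g_\tau\rangle_q$ and $\mu$-gradient $-\theta$.

The point $\mu=0$ is stationary, because $\langle\dot\gamma\rangle=0$ and $\langle\dot f\rangle=-\langle\dot\gamma f\rangle=0$. Near it,
$$q(\tau,\mu)=e^\gamma\big(1+\mu_1\tilde\gamma/\langle\tilde\gamma^2\rangle+\mu_2f+O(|\mu|^2)\big).$$
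Differentiating $\langle f\tilde\gamma\rangle=0$ and $\langle f^2\rangle=1$ along the path, we find the linearization
$$\dot\mu_1=0,\qquad\dot\mu_2=-\frac{\langle\dot\gamma\tilde\gamma f\rangle}{\langle\tilde\gamma^2\rangle}\,\mu_1-\frac12\langle\dot\gamma f^2\rangle\,\mu_2.\tag{12}$$

When $e^\gamma=w_k/2$ for a distribution $w$ on $\{1,2,3\}$, write $f^{(j)}=z\,1[k=j]/\sqrt{w_j}$. Our base frame has $w=(\frac12,\frac14,\frac14)$ and $f=f^{(1)}$. Denote its distribution by $q^*$. On the base family we replace $\mu_1$ by the coordinate
$$\rho=H^*-H(q)=\mu_1+\mathrm{KL}(q|q^*),\tag{13}$$
which agrees with $\mu_1$ to first order.

**Lemma 2.** *There are a constant $\omega\ne0$ and two smooth admissible loops through the base frame whose return maps under (11) have derivative $\operatorname{diag}(1,2)$ at the origin. For the first loop this holds in the coordinates $(\rho,y)$ with $y=\mu_2$, and for the second with $y=\mu_2-\omega\rho$.*

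*Proof.* For fixed $\gamma$ the possible $f$ form a connected sphere. Rotating $f$ on this sphere is admissible and has no effect in (12). Corners of a path can be smoothed by reparametrization.

For the first loop, move $w$ to $(\frac14,\frac12,\frac14)$ at constant entropy, with $f=f^{(1)}$. This level curve is closed and lies in the open simplex, since $\log2<H(w)<\log3$. Rotate to $f^{(2)}$, move $w$ back, and rotate to $f^{(1)}$. The coefficient of $\mu_1$ in (12) vanishes by symmetry in $z$. For $f=f^{(j)}$ we have $\langle\dot\gamma f^2\rangle=\dot w_j/w_j$. Each leg halves the relevant $w_j$, and so multiplies $\mu_2$ by $\sqrt2$.

Next take a short curve of constant entropy, $0\le\tau\le\ell$, that leaves $q^*$ with $\dot\gamma=z\,1[k\le2]$. Travel out with an $f$ that starts proportional to $z(1[k=1]/w_1-1[k=2]/w_2)$. Travel back with an $f$ that ends at $f^{(3)}$. Both choices are orthogonal to $1,\gamma,\dot\gamma$ at $q^*$, and extend along the curve by orthogonalization. Rotations of $f$ close this into an auxiliary loop.

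At $q^*$, $\langle\dot\gamma\tilde\gamma f\rangle$ is a nonzero multiple of $\log(w_1/w_2)$ for the first choice and is zero for the second. For small $\ell$, the auxiliary loop therefore has linearization $(\rho,\mu_2)\mapsto(\rho,\omega\rho+\lambda\mu_2)$ with $\omega\ne0$ and $\lambda>0$.

The second loop consists of the auxiliary loop backward, the first loop, and the auxiliary loop forward. Its linearization doubles $\mu_2-\omega\rho$. ∎

### 4.4 PROOF OF THEOREM 4

Constants $c,C$ depend only on the two loops, to which we give period one. We choose small constants $\delta$, $\nu$, $R$ and a large integer $n$, in this order. Then we let $M$ be large and put $N=nM$ and $h=(3/4)^M$.

*The model.* Let $T=2MN+2$ and $m=MN+1$. Two arms leave the central slice $m$. For $0\le i\le MN$, let $V_{m-i}$ be $V(i/N)$ on the first loop and $V_{m+i}$ be $V(i/N)$ on the second. Put $\psi_1=\psi_T=e^{h\tilde\gamma}$, with $\tilde\gamma$ from the base frame, and let the other potentials be $1$. Then $a_t=b_t=h\tilde\gamma$. Thus $\epsilon\le h=e^{-\Omega(\sqrt T)}$, and $\pi_t$ is within $O(h)$ of uniform.

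*Controls.* We describe a feasible point from the center outward. Given the belief $q$ at position $i$ of an arm, the next two-slice belief has the same expectations on $V(i/N)$. We write it as $q+\zeta c_i$. Here the *control* $c_i\in\mathbb R^6$ is Euclidean-orthogonal to $V(i/N)$, and $\zeta>0$ is determined by
$$\mathrm{KL}(q+\zeta c_i|q)=|c_i|^2 .$$
For $c_i\neq0$ this equation reads
$$\zeta^2\int_0^1(1-\lambda)\sum_x\frac{c_i(x)^2/|c_i|^2}{q(x)+\lambda\zeta c_i(x)}\,d\lambda=1 .$$
By the implicit function theorem, $\zeta$ and $\partial\zeta/\partial q$ are uniformly bounded for $|c_i|^2\le\delta$ and $q$ near the loops. Collapsing $q+\zeta c_i$ gives the next one-slice belief. Conversely, the beliefs determine the controls continuously.

Let $\mathbf c$ collect the controls of both arms, and assume $|\mathbf c|^2\le\delta$. On each arm, let $(\rho_j,y_j)$ be the coordinates of Lemma 2 after $j$ periods, and let $q_{\rm end}$ be the last one-slice belief. Pair each $p_t$ with its inward neighbor and use (13). This gives
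$$F=-H^*+\rho_0+|\mathbf c|^2-h\sum_{\rm arms}\big[\rho_M-\mathrm{KL}(q_{\rm end}|q^*)\big].\tag{14}$$

*One period.* One step changes the moments $\mu$ by $\langle g_{(i+1)/N}-g_{i/N}\rangle_{q+\zeta c_i}$. This is an Euler step for (11), up to a term that is $O(N^{-2}+|c_i|/N)$ together with its $\mu$-derivative. By Gronwall's inequality and Cauchy–Schwarz, the map over one period is within $O(N^{-1/2})$ of the return map in the $C^1$ norm.

Since (11) preserves entropy, one step changes the entropy by $O(N^{-2}+|c_i|/N)$. Over a whole arm these bounds sum to $O(\sqrt{M/N})$.

Consequently, for $R$ small and $n$ large, period $j$ acts on the box $\max(|\rho|,|y|)\le3R$ as
$$(\rho,y)\mapsto\big(\rho+\xi_j(\rho,y),\ 2y+\chi_j(\rho,y)\big),$$
where $\xi_j$ and $\chi_j$ are $\nu$-Lipschitz in the maximum norm, and
$$\sum_j\sup|\xi_j|\le\nu R^2,\qquad|\chi_j(0,0)|\le\nu R^2.\tag{15}$$
Extend these functions to the plane by projecting their arguments onto the box.

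*Prescribing the ends.* Fix $\mathbf c$ and end values $y_M^{\rm left},y_M^{\rm right}\in[-R,R]$. The two arms are trajectories with these end values and a common central belief exactly when, on each arm,
$$y_j=2^{j-M}y_M-\sum_{i=j}^{M-1}2^{j-i-1}\chi_i(\rho_i,y_i),\qquad\rho_j=\frac{y_0^{\rm left}-y_0^{\rm right}}{\omega}+\sum_{i<j}\xi_i(\rho_i,y_i).\tag{16}$$
We solve this system by the Lyapunov–Perron method. Substitute the first equation into the second, and use the norm $\max(2/3)^j\max(|\rho_j|,|y_j|)$, taken over $j$ and both arms. The sums $\sum_{i\ge j}2^{j-i-1}(3/2)^i$ and $\sum_{i<j}(3/2)^i$ are each at most $2(3/2)^j$. The right-hand side is therefore a contraction with constant $C\nu\le\frac12$.

So (16) has a unique solution, continuous in $\mathbf c$ and the end values. Since $(2/3)^j2^{j-M}\le(2/3)^M$, changing the end values changes $\rho_0$ by at most $C(2/3)^M$.

Let $S$ be the largest of all $|\rho_j|$ and $|y_j|$. By (15) and (16),
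$$|y_j|\le R+\nu S+\nu R^2,\qquad|y_0|,\,|\rho_j|\le C(2^{-M}R+\nu S+\nu R^2).$$
Hence $S\le2R$ and $|y_0|,|\rho_j|\le C\nu R$. The solution lies strictly inside the box and describes a feasible point.

*The barrier.* Minimize (14) over the compact set of parameters $|\mathbf c|^2\le\delta$ and $y_M^{\rm left},y_M^{\rm right}\in[-R,R]$. On this set $F=-H^*+|\mathbf c|^2+O(R)$. Since $R\ll\delta$, a minimizer has $|\mathbf c|^2<\delta$.

Suppose that one of its end values is $\pm R$. Replace both end values by zero and keep $\mathbf c$. The divergence $\mathrm{KL}(q_{\rm end}|q^*)$ is comparable to $\rho_M^2+y_M^2$, so its sum over the arms falls from at least $cR^2$ to at most $C\nu^2R^2$. By (15), each $\rho_M$ changes by at most $2\nu R^2+C(2/3)^M$. Thus $F$ decreases by at least
$$(3/4)^M(c-C\nu)R^2-C(2/3)^M>0,$$
which is a contradiction.

The minimizer is therefore interior. By uniqueness in (16), every nearby feasible point is represented in the parameter set, so the minimizer is a local minimum of $F$. Its beliefs stay near the loops and are bounded away from zero. In particular, it is a fixed point. Its central belief is within $O(R)$ of $q^*$, which has distance $1/6$ from the uniform distribution. This proves the three claims.

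Other lengths $T$ are reached by repeating the base family at one end. The additional controls enter (14) only through $|\mathbf c|^2$. ∎

## 5 AN ALGORITHM WITH POLYNOMIAL AMPLIFICATION

### 5.1 PROBES AND TRACES

By Theorem 4, local optimality does not ensure accuracy. By (6), a descent method only needs a starting point of low free energy. We construct one by reading each forward message off free energies, which depend on earlier message errors only to second order. Evaluating at a few spanning points and interpolating is an idea from bandits and reinforcement learning (Awerbuch and Kleinberg, 2008; Lattimore et al., 2020). Here a deterministic backward pass takes the place of sampled rollouts.

Let $d=\max_t\dim V_t$. *Probes* for $V_t$ are $\dim V_t$ members $q^i$ of the family such that
$$\operatorname{osc}g\le4d\max_i|\langle g\rangle_{q^i}|\qquad\text{for all }g\in V_t.\tag{17}$$
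They always exist. Choose members whose moment vectors span a simplex of at least half the largest possible volume. By Cramer's rule, the statistics of any state are an affine combination of these vectors with coefficients in $[-2,2]$, which gives (17). Probes depend only on the family, and we take them as given.

Suppose that $\alpha_0=0,\alpha_1,\dots,\alpha_{n-1}$ are known. A *trace* from a positive distribution $v_n$ runs through $t=n,\dots,1$. At each step it chooses $\beta_t\in V_t$ so that $p_t\propto e^{\alpha_{t-1}}\psi_te^{\beta_t}$ matches the expectations of $v_t$ on $V_t$. This is a convex moment-matching problem, which has a solution because $v_t$ is positive. The other marginal $v_{t-1}$ of $p_t$ is again positive. With $q_t$ the collapse of $v_t$, the trace returns
$$G(v_n)=\sum_{t\le n}\big[\langle\log(p_t/\psi_t)\rangle_{p_t}+H(q_t)\big].$$
Only moments and normalizers of one-slice and two-slice beliefs are needed.

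The algorithm has two stages.

1. For $n=1,\dots,T-1$, run a trace from each probe $q^i$ of $V_n$. Define $\alpha_n\in V_n$ by the linear equations $\langle\alpha_n\rangle_{q^i}=-G(q^i)$, which have a unique solution by (17).
2. Set $p_T\propto e^{\alpha_{T-1}}\psi_T$, run a trace from its marginal $v_{T-1}$, and return the resulting feasible point $p$.

### 5.2 THE GUARANTEE

**Theorem 5.** *Given probes, the algorithm takes at most $dT^2$ trace steps. If $\epsilon\le(9dT)^{-2}$, then $\operatorname{osc}(\alpha_t-a_t)\le9dT\epsilon$ for all $t$, and the returned beliefs have total variation error at most $14\,dT^{3/2}\epsilon$. For every $\epsilon$, their error is at most $81d^2T^2\epsilon$. Both bounds on the beliefs also hold for any feasible point of lower free energy.*

*Proof.* Assume $\epsilon\le(9dT)^{-2}$ and put $\eta=9dT\epsilon$, so that $\eta^2\le\epsilon\le\eta$. Suppose that $\operatorname{osc}(\alpha_t-a_t)\le\eta$ for $t<n$.

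In a trace from slice $n$, (2) gives $J^-_t\le\eta^2/8$. Also, $\log u_t$ differs from $a_t+\beta_t$ by a function of oscillation at most $\eta$. It is therefore within $\eta+\epsilon$ of $V_t$, and $U_t\le\eta^2/2$. Summing (4),
$$\big|G(v_n)+\langle a_n\rangle_{v_n}\big|=\Big|\sum_{t\le n}\big[J^-_t+U_t+\langle a_t\rangle_{v_t-u_t}\big]\Big|\le n(\eta^2+\epsilon)\le2n\epsilon .$$
Choose $g\in V_n$ with $|a_n-g|\le\epsilon/2$ pointwise. Then $|\langle\alpha_n-g\rangle_{q^i}|\le2T\epsilon$ for each probe. By (17), $\operatorname{osc}(\alpha_n-a_n)\le8dT\epsilon+\epsilon\le\eta$, which completes the induction.

For the returned point, $D_T\le\eta^2/8$. Root $T$ in (3), together with (9), gives
$$\Delta\le T\eta^2+As\le T\eta^2+2A^2+\tfrac18s^2\le T\eta^2+\tfrac94E^2+\tfrac12\Delta .$$
By (6), the divergences at this point, and at any feasible point of lower free energy, are at most $4T\eta^2+11E^2\le346\,d^2T^3\epsilon^2$. Pinsker's inequality gives the bound $14\,dT^{3/2}\epsilon$. If $\epsilon>(9dT)^{-2}$, the bound $81d^2T^2\epsilon$ exceeds one. ∎

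Each $\alpha_n$ depends only on $\psi_1,\dots,\psi_n$, and the bound on it uses only the forward errors $\epsilon^a_t$. The first stage is thus also a filter.

## 6 DISCUSSION AND CONCLUSIONS

If the families approximate the exact messages well, then every feasible point of sufficiently low Bethe free energy is accurate. This requires neither forgetting nor convexity nor a unique fixed point. It gives a rigorous basis to the recommendation of Heskes and Zoeter (2002) to look for the minimum of this free energy.

The *value* of the free energy is what secures this accuracy. For regular fixed points, consistency of the forward and backward messages limits the amplification to $e^{O(\sqrt T)}$, but local optimality gives no further improvement in the worst case. The algorithm of Section 5 supplies a starting point whose guarantee survives any subsequent descent through feasible points.

Our results have limits. The lower bounds use families that vary with time and transitions that do not mix, so they need not describe typical models. We have not shown that the local minimum of Theorem 4 attracts the single-loop iteration. For continuous states, as in switching linear dynamical systems, only Theorem 2 applies, and $\mathcal R$ must be estimated for the model at hand. Finally, we do not know whether the rate $\sqrt T$ of the global minimum can be reached, up to a factor depending on $d$, with polynomially many moment computations.
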